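\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}

\title{A Logarithmic Foresight Threshold for a Bistable Parabolic Model of Language Competition with Weak Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far ahead a policy maker must see the noise in order to keep two competing languages alive. We use a symmetric case of the stochastic parabolic model of Esmaili and Eslahchi, with zero boundary values, exponent $1<\alpha<2$, statuses in a compact subinterval of $(0,\infty)$, nearly equal growth rates and small noise intensity $\sigma$. If the control at time $t$ knows the noise only up to time $t+c\sigma^2\log(1+t)$, then one language dies out almost surely. This order is sharp in both $t$ and $\sigma$. For equal initial densities and a small enough lowest status, we construct a control with foresight $C(1+\sigma^2\log(1+t))$ that keeps both languages alive forever with probability at least $1-e^{-c/\sigma^2}$. In this case the optimal cost per unit time on a long horizon $T$ falls, at a foresight of order $\sigma^2\log T$, from at least a fixed constant to a level that is arbitrarily small for weak noise. Hence the adaptedness of the pathwise optimal control asserted for this model fails. It cannot be restored by allowing a fixed preview and a loss of a constant factor independent of $\sigma$.
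\end{abstract}

\noindent\textbf{Keywords:} Language competition, Stochastic parabolic equation, Anticipating control, Lookahead, Extinction.\\
\textbf{MSC:} 93E20, 35R60, 60H15, 92D25.

\section{Introduction}
When two languages share a region, the smaller one tends to lose speakers to the larger one. Abrams and Strogatz \cite{AS} described this by a power law with an exponent $\alpha$, which they estimated at about $1.3$. For $\alpha>1$ coexistence is unstable in their model. Movement and growth of the populations were included in \cite{PH}. In \cite{Ch} it was shown, for deterministic models, that coexistence can be maintained by changing the status of the languages in time. For uncontrolled stochastic differential equations of competition, extinction in the bistable case is treated in \cite{HN}.

Esmaili and Eslahchi \cite{EE} added multiplicative noise to the parabolic model, took the statuses and growth rates as controls, and minimized a quadratic cost for each path of the noise. Their Theorem 4 asserts that an adapted control attains this minimum on every horizon, so that knowledge of the future would have no value. However, the adaptedness of their adjoint state, which is solved backward from the final time, is deduced from a lemma on forward equations, and pathwise minimizers are known to anticipate the noise in general \cite{DB,DFG}. This leads us to ask how much of the future is needed to save both languages, and to come near the pathwise minimum.

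Controls that see the noise in a moving window have been studied in several settings. Bank and Bielert \cite{BB} derived a Hamilton--Jacobi--Bellman equation for them. For linear quadratic problems it is proved in \cite{Yu,LLS} that the optimal average cost with a window of length $L$ converges exponentially in $L$ to the cost with full knowledge. In \cite{Yu} a window of order $\log T$ is needed to make the total regret bounded, but any window tending to infinity makes the regret per unit time vanish. The closest results that we know concern admission control of a queue with arrival rate $\lambda\to1$. There a window of order $\log\frac1{1-\lambda}$ is sufficient \cite{SSX} and necessary \cite{Xu} for bounded delay. We know of no earlier threshold of this type for a population model or a stochastic parabolic equation.

In this paper we find the order of the required window for a symmetric case of the model of \cite{EE}, with $1<\alpha<2$, weak noise, a narrow range of growth rates and statuses in $[s_-,s_+]$. For all $0<s_-\le s_+$, a window shorter than $c\sigma^2\log t$ leads to the loss of a language (Theorem \ref{ext}). For small $s_-$ and equal initial densities, a window of order $1+\sigma^2\log(1+t)$ saves both with high probability (Theorem \ref{surv}). In the latter case, for a fixed system with weak enough noise, the long-run average cost with window $L$ does not converge to the cost with full knowledge as $L\to\infty$ (Theorem \ref{cost}).

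The lower bound uses a rare burst of noise against the language that was in the minority just before the burst became visible. The upper bound restores exact equality of the two populations at selected times, by the intermediate value theorem. As in \cite{SSX}, these times are defined by a condition on the whole future that can be checked in a finite window. Rare events on the scale of the window are also used in \cite{Xu}. We measure the noise by counting intervals, in the spirit of the greedy partitions of \cite{CLL}.

The paper is organized as follows. Section 2 introduces the model. Subsection 2.1 describes the solution during periods of small noise. The lower bound, the upper bound and their consequences for the cost are proved in Subsections 2.2--2.4. Section 3 contains the conclusions, and the auxiliary lemmas are proved in the Appendix.

\section{Model and Optimal Control Problem}
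For $j=1,2$ let $j'=3-j$, let $f_j(x,t)$ be the density of speakers of language $j$, and put $\rho=f_1+f_2$. We consider
\begin{gather}
df_j=(\Delta f_j+V_jf_j)\,dt+\sigma h(x)f_j\,dB_j\ \text{ in }\Omega\times(0,\infty),\qquad f_j|_{\partial\Omega}=0,\qquad f_j(\cdot,0)=f_j^0,\label{model}\\
V_j=\beta_j(1-\rho)+s_jf_j^{\alpha-1}f_{j'}-s_{j'}f_{j'}^{\alpha}.\notag
\end{gather}
Here $B=(B_1,B_2)$ is a Brownian motion with respect to a complete filtration $\FF(t)$, $\sigma>0$, $\beta_j$ are the growth rates and $s_j$ are the statuses. This is the model of \cite{EE} with unit diffusion coefficients, carrying capacity and conversion constant, without advection, and with one Brownian motion for each language. We make the following assumptions.

\medskip\noindent
\textbf{A.} $\Omega\subset\mathbb R^2$ is a bounded connected smooth domain, $1<\alpha<2$, and the reference growth rate $b$ exceeds the first Dirichlet eigenvalue of $-\Delta$.\\
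\textbf{B.} $f_1^0,f_2^0\in C^2(\overline\Omega)$ are nonnegative, are not identically zero, and vanish on $\partial\Omega$.\\
\textbf{C.} $h\in C^2(\overline\Omega)$, $h>0$ in $\Omega$, and $h=|\nabla h|=0$ on $\partial\Omega$.

\begin{defin}
Let $w\ge0$ and $0<s_-\le s_+$. An admissible control is a random continuous function $u=(\beta_1,\beta_2,s_1,s_2)$ on $\overline\Omega\times[0,\infty)$ with $|\beta_j-b|\le w$ and $s_-\le s_j\le s_+$. Given a nondecreasing $L:[0,\infty)\to[0,\infty]$, we say that $u$ has foresight $L$ if $u(\cdot,t)$ is $\FF(t+L(t))$-measurable for every $t$.
\end{defin}

Adapted controls have foresight $0$. As in \cite[Lemma 3]{EE}, we solve \eqref{model} path by path. With $W=\sigma hB_j$, the function $g=e^{-W}f_j$ is required to be a strong solution of
\begin{equation}\label{path}
\partial_tg=e^{-W}\Delta(e^Wg)+\big(V_j-\tfrac12\sigma^2h^2\big)g .
\end{equation}
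This is meaningful for any continuous path $B$, and $f_j$ is unchanged if $B_j$ is replaced by $B_j-B_j(r)$. For adapted controls it gives the It\^o solution.

\begin{theorem}\label{wp}
Let \textbf{A}--\textbf{C} hold and let $\sigma,w$ be small. Almost surely, for all admissible values of the control, \eqref{model} has a unique global nonnegative solution. On $[0,t]$ it is a measurable function of $(B,u)|_{[0,t]}$, and it depends continuously on $u$ in the uniform norm.
\end{theorem}
\begin{proof}
Replace $f_1,f_2$ by their positive parts in the reaction terms, which are then locally Lipschitz. Picard iteration gives a unique local solution, measurable in $(B,u)$. It is nonnegative by the maximum principle. Brownian paths are locally H\"older continuous with an exponent larger than $1-1/\alpha$, so Lemma \ref{apriori} (see Appendix) bounds the solution on bounded intervals, uniformly in $u$. Continuity in $u$ follows from the Gronwall inequality.
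\end{proof}

We use the following standard facts \cite{CC}. Under \textbf{A}, the Dirichlet problem for $\partial_tv=\Delta v+bv(1-v)$ has a unique positive equilibrium $\psi$. It is comparable to $\operatorname{dist}(x,\partial\Omega)$, and every solution with nonnegative nonzero continuous initial data converges uniformly to it. We denote the semiflow of this equation by $\Phi_t$, and we measure the size of a population by
\[
m(f)=\frac{\int_\Omega f\psi\,dx}{\int_\Omega\psi^2dx},\qquad m_j(t)=m(f_j(t)).
\]
The cost is that of \cite{EE}, with weights $\lambda_1,\lambda_2>0$ and equal populations as the target:
\[
J_T(u)=\sum_{j=1}^2\int_0^T\!\!\int_\Omega\Big((\beta_j-b)^2+(s_j-s_-)^2+\lambda_j\big(f_j-\tfrac12\psi\big)^2\Big)dx\,dt .
\]
Without noise, $(\psi/2,\psi/2)$ is an equilibrium of zero cost under the control $(b,b,s_-,s_-)$.

By \emph{the data} we mean $\Omega,\alpha,b,h,f_1^0,f_2^0,s_+,\lambda_1,\lambda_2$. From now on $c$ and $C$ denote positive constants that depend only on the data. They do not depend on $s_-,\sigma,w$, the path, the control, or the parameters $\delta,\eps,A,\nu$ introduced below.

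\subsection{Calm Blocks}
Everything in this subsection holds path by path and for every admissible control. Put $\gamma=1-1/\alpha\in(0,\frac12)$. Let $\delta>0$ be small, and assume $\sigma^2\le\delta$ and $w\le\delta$. An interval of length at most $1$ is \emph{tame} if
\[
\sigma|B(t)-B(r)|\le\delta|t-r|^\gamma\quad\text{for all }r,t\text{ in it}.
\]
For an integer $n\ge0$, \emph{block $n$} is the interval $[n,n+1]$. Let $Z_n+1$ be the least number of tame intervals into which it can be cut, and write $Z[i,k)=\sum_{i\le n<k}Z_n$. The quantities
\[
K(t)=\max\{8,\|\rho(t)\|_\infty\},\qquad Y(t)=K(t)^{\alpha-1},\qquad X(t)=\log^+\frac{m_*}{m(\rho(t))}
\]
record whether the total population is very large or very small. The constant $m_*>0$ depends only on the data and is fixed in the next proof.

Choose an integer starting time $a\ge0$ and integers $z\ge X(a)+Y(a)$ and $A\ge1$. The time that the system still needs to recover from past noise is bounded by the queue
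\[
Q_a=Az,\qquad Q_{n+1}=(Q_n-1)^++AZ_n .
\]
Block $n\ge a$ is \emph{calm} if $Q_n=Z_n=0$. Summing the recursion gives
\begin{equation}\label{queue}
Q_k=Q_i+AZ[i,k)-\#\{n: i\le n<k,\ Q_n>0\},\qquad a\le i\le k .
\end{equation}

\begin{theorem}\label{calm}
Let \textbf{A}--\textbf{C} hold. For every small $\eps>0$ there is $A$, depending only on $\eps$ and the data, such that the following holds for all small enough $\delta\le\eps$. In every calm block $n$,
\begin{equation}\label{shape}
\|\rho(t)-\psi\|_\infty\le\eps,\qquad c\,m_j(n)\psi\le f_j(t)\le C\,m_j(n)\psi\qquad(n\le t\le n+1).
\end{equation}
If also $m_j(n)\le2/3$, then
\begin{equation}\label{decay}
\log\frac{m_j(n+1)}{m_j(n)}\le C\eps+C\,m_j(n)^{\alpha-1}\max_{\overline\Omega\times[n,n+1]}s_j-c\int_n^{n+1}\min_{x}s_{j'}(x,t)\,dt .
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: regular blocks.} Call block $k$ regular if $k\ge a+2$ and $Z_{k-2}=Z_{k-1}=Z_k=0$. By Lemma \ref{apriori}, on $[k-1,k+1]$ we then have $K\le C$ and $|V_j|\le C$, and $m_j$ is comparable to $m_j(k)$. Lemma \ref{lin}(c) on $[t-1,t]$ gives the second part of \eqref{shape} in every regular block.

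In particular $\|\rho\|_\infty\le Cm(\rho(k))$ there. If $m(\rho(k))\le1$, it follows that
\[
V_j-b(1-\psi)\ge b\psi-C\delta-Cm(\rho(k)).
\]
The function $g$ of Lemma \ref{lin}(b) is comparable to a multiple of $\psi$, so $m(\psi g)\ge c\,m(g)$. Hence there is a constant $m_0>0$ such that $m(\rho(k+1))\ge e^cm(\rho(k))$ whenever $m(\rho(k))\le m_0$. Otherwise $m(\rho(k+1))\ge e^{-C}m_0=:m_*$. In both cases
\begin{equation}\label{drop}
X(k+1)\le(X(k)-c)^+ .
\end{equation}

\emph{Step 2: the other blocks.} Consider a maximal run $[i,k)$ of blocks that are not regular. If $i>a$, then $Y(i)\le C$ and $k-i\le3Z[i,k)$. If $i=a$, then $Y(i)\le z$ and $k-i\le2+3Z[i,k)$. By Lemma \ref{apriori}(a), both the length of the run and the increase of $X$ over it are at most $C(Z[i,k)+z\mathbf 1_{i=a})$.

\emph{Step 3: recovery.} Let $A\ge6$ be even, let $n$ be calm, and put $n'=n-A/2$. By \eqref{queue},
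\begin{equation}\label{back}
A\Sigma_i\le n-i,\qquad\text{where }\Sigma_i=Z[i,n)+z\mathbf 1_{i=a},\quad a\le i\le n .
\end{equation}
Thus $n\ge a+A$ and $Z_k=0$ for $n-A<k\le n$, so the blocks $n',\dots,n$ are regular.

We claim that $X(n')=0$ if $A$ is large. Suppose not. Cut $[a,n']$ into regular blocks and maximal runs of other blocks. Let $i$ be the last cut point with $X(i)=0$, or $i=a$ if there is none. By \eqref{drop} and Step 2,
\[
0<X(n')\le C\Sigma_i-c(n'-i).
\]
So the integer $\Sigma_i$ is at least $1$, and \eqref{back} gives $n-i\ge A$ and $n'-i\ge(n-i)/2$. The right side is therefore at most $(C/A-c/2)(n-i)$, which is negative for large $A$. This proves the claim.

It follows that $c\psi\le\rho(n')\le C\psi$. By comparison with $\Phi_t(c\psi)$ and $\Phi_t(C\psi)$, we may enlarge $A$ so that $\|\Phi_t\rho(n')-\psi\|_\infty\le\eps/2$ for $t\ge A/2$. On $[n',n+1]$ we have $V_1f_1+V_2f_2=b\rho(1-\rho)+O(\delta)$. Lemma \ref{apriori}(c) and the Gronwall inequality give $\|\rho(t)-\Phi_{t-n'}\rho(n')\|_\infty\le\delta e^{CA}$ there. For small $\delta$ this proves \eqref{shape}.

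\emph{Step 4: decay.} By \eqref{shape}, $m_1(n)+m_2(n)=1+O(\eps)$. So $m_j(n)\le2/3$ implies $m_{j'}(n)\ge1/4$, and then
\[
V_j-b(1-\psi)\le C\eps+Cs_jm_j(n)^{\alpha-1}-c\,s_{j'}\psi^\alpha .
\]
Since $m(\psi^\alpha g)\ge c\,m(g)$, Lemma \ref{lin}(b) gives \eqref{decay}.
\end{proof}

\subsection{Extinction under Short Foresight}
The next theorem holds however wide the range of statuses is, and the controls may depend on the position.

\begin{theorem}\label{ext}\textup{\textbf{(Lower Bound)}}
Let \textbf{A}--\textbf{C} hold and $0<s_-\le s_+$. There are $\sigma_0,c_0,C_0>0$, depending only on the data and $s_-$, such that the following holds for $\sigma,w\le\sigma_0$. Let $\ell\ge1$ be an integer and $T_\ell=\exp(C_0\ell/\sigma^2)$. For every admissible control with foresight $L$ such that $L(T_\ell)\le\ell$,
\begin{equation}\label{dies}
\PP\Big(\exists j\ \ \forall t\ge T_\ell:\ m_j(t)\le e^{-c_0(t-T_\ell)}\Big)\ge1-3e^{-c_0\ell/\sigma^2}.
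\end{equation}
In particular, if $\liminf_{t\to\infty}L(t)/\log t<\sigma^2/C_0$, then almost surely one of $m_1,m_2$ tends to zero exponentially.
\end{theorem}
\begin{proof}
By \eqref{decay}, we can fix $\bar m\in(0,2/3]$, $\chi\in(0,1]$ and $\eps$, depending on $s_-$, such that under every control
\begin{equation}\label{rare}
m_j(n+1)\le e^{-\chi}m_j(n)\quad\text{whenever $n$ is calm and }m_j(n)\le\bar m .
\end{equation}
Fix $A$ and $\delta$ by Theorem \ref{calm}, let $C_*$ and $\theta$ be given by Lemmas \ref{account} and \ref{tail}, and put $\zeta=\chi/(2C_*A)\le1/(4A)$. We take $\sigma$ so small that Lemma \ref{tail} applies and $\PP(Z_0=0)\ge1/2$. Start the queue at $a=0$ with $z=\lceil X(0)+Y(0)\rceil$. Then $Q_n$ is $\FF(n)$-measurable. A large number $\nu$ will be chosen in Step 3.

\emph{Step 1: trials.} A trial may start at an integer $n\le T_\ell$ with $Q_n=0$. Its \emph{victim} $j$ is the language with the smaller value of $m_j(n)$, and $j=1$ in case of equality. The victim is $\FF(n+\ell)$-measurable. This is the only place where the bound on the foresight is used. With $e_j$ the $j$th unit vector, put
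\[
\widetilde B(t)=B(t)+\frac\nu\sigma(t-n-\ell)^+e_j .
\]
The trial \emph{succeeds} if all $2\ell$ blocks in $[n,n+2\ell]$ are tame for $\widetilde B$.

For a symmetric Borel set $E$ of paths and a shift $v$, the Cameron--Martin formula gives
\[
\PP(B+v\in E)=e^{-\frac12\int|\dot v|^2}\,\EE\Big[\mathbf 1_E(B)\cosh\!\int\dot v\cdot dB\Big]\ge e^{-\frac12\int|\dot v|^2}\,\PP(B\in E).
\]
Tameness is a symmetric condition. Conditioning first on $\FF(n+\ell)$ and then on $\FF(n)$, we find that the trial succeeds with conditional probability at least
\[
p_\ell=4^{-\ell}\exp\big(-\nu^2\ell/(2\sigma^2)\big).
\]

\emph{Step 2: the effect of a success.} On success block $n$ is calm, so $K(n)\le C$ and $m_{j'}(n)\ge1/3$. By \eqref{path}, the densities solve the system driven by $\widetilde B$, with $V_j$ replaced by $V_j-\nu h$ on $[n+\ell,n+2\ell]$. Put $a=n+2\ell$. Lemma \ref{apriori} gives $K\le C$ on $[n,a]$ and $m_{j'}(a)\ge e^{-C\ell}$. Applying Lemma \ref{lin}(d) on each of the last $\ell$ blocks, we obtain
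\begin{equation}\label{after}
X(a)+Y(a)\le C_1\ell,\qquad\log m_j(a)\le(C_1-\Lambda(\nu))\ell,
\end{equation}
where the integer $C_1$ does not depend on $\nu$.

\emph{Step 3: the victim does not recover.} Start a new queue at $a$ with $z=C_1\ell$. By Lemma \ref{tail}, with conditional probability at least $1-e^{-\theta\ell/\sigma^2}$ given $\FF(a)$, we have $Z[a,a+r)\le\zeta r+\ell$ for all $r\ge0$. On this event the function $\Gamma$ of Lemma \ref{account}, with $i=a$, satisfies
\[
\Gamma(a+r)\le\big(C_1-\Lambda(\nu)+C_*A(C_1+1)\big)\ell-\chi r/2
\]
by \eqref{after}. Since $\Lambda(\nu)\to\infty$, we can fix $\nu$, independently of $\ell$ and $\sigma$, so that the coefficient of $\ell$ is at most $\log\bar m-C_*$. Lemma \ref{account} and \eqref{rare} now give $m_j(t)\le e^{-\chi(t-a)/2}$ for all $t\ge a$, whatever the control does.

\emph{Step 4: some trial succeeds.} We return to the original queue. Start the first trial at the first $n$ with $Q_n=0$. Start each further trial at the first such $n$ that is at least $2\ell$ later than the previous start. These are stopping times. Let $H=\lfloor T_\ell/(6\ell)\rfloor$, and choose $C_0$ so that $H\ge Q_0+A$ and $p_\ell H\ge\ell/\sigma^2$ for all $\ell\ge1$ and $\sigma\le1$.

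Outside an event of probability at most $e^{-\theta\ell/\sigma^2}$ we have $Z[0,4\ell H)\le\ell H/A+\ell$. By \eqref{queue}, at most $Q_0+\ell H+A\ell\le2\ell H$ integers $n<4\ell H$ then have $Q_n>0$. Each of the other integers $n<4\ell H$ labels a block of some trial, and a trial has $2\ell$ blocks. So at least $H$ trials start before $4\ell H$, and they end before $T_\ell$. The probability that $H$ trials take place and all fail is at most $(1-p_\ell)^H\le e^{-\ell/\sigma^2}$. Applying Step 3 at the end of the first successful trial, which is a stopping time, we obtain \eqref{dies} with $c_0=\min\{\chi/2,\theta\}$.

For the last assertion, there are arbitrarily large $t$ with $L(t)\le\ell:=\lfloor\sigma^2\log t/C_0\rfloor$. For these, $T_\ell\le t$ and so $L(T_\ell)\le\ell$. Let $\ell\to\infty$ in \eqref{dies}.
\end{proof}

\subsection{Survival under Logarithmic Foresight}
We now show that the order $\sigma^2\log t$ cannot be increased. The control below changes only the statuses, and changes them uniformly in space.

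\begin{theorem}\label{surv}\textup{\textbf{(Upper Bound)}}
Let \textbf{A}--\textbf{C} hold and $f_1^0=f_2^0$. There is $s_*\in(0,s_+/2]$, depending only on the data, with the following property. For every $s_-\in(0,s_*]$ and $\eta>0$ there are $\sigma_\eta,c_\eta,C_\eta>0$ such that, for $\sigma,w\le\sigma_\eta$, some admissible control $u^\circ$ with foresight $C_\eta(1+\sigma^2\log(1+t))$ satisfies the following.
\begin{enumerate}
\item[(i)] With probability at least $1-e^{-c_\eta/\sigma^2}$,
\[
\limsup_{t\to\infty}\min_jm_j(t)\ge\tfrac13\qquad\text{and}\qquad\min_jm_j(t)\ge c_\eta(1+t)^{-C_\eta\sigma^2}\ \text{ for all }t\ge0 .
\]
\item[(ii)] $\limsup_{T\to\infty}T^{-1}\EE J_T(u^\circ)\le\eta$.
\end{enumerate}
\end{theorem}
\begin{proof}
For $\xi\in[-1,1]$, let $u^\xi$ be given by $\beta_1=\beta_2=b$ and
\[
s_1=s_-+\xi^+(s_+-s_-)\sin^2\pi t,\qquad s_2=s_-+\xi^-(s_+-s_-)\sin^2\pi t,
\]
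where $\xi^\pm=\max\{\pm\xi,0\}$. Changing $\xi$ at integer times keeps the control continuous. For $\xi=1$ and $j=2$, the right side of \eqref{decay} is at most $C\eps+Cs_--cs_+/4$. So for small $s_*$ and $\eps$ there is $\chi\in(0,1]$, depending only on the data, such that under $u^1$
\begin{equation}\label{push}
m_2(n+1)\le e^{-\chi}m_2(n)\quad\text{whenever $n$ is calm and }m_2(n)\le2/3 .
\end{equation}
The same holds for $m_1$ under $u^{-1}$. The parameters are chosen in the order $s_*,\eps,A,\delta,\sigma$. Put $\zeta=\chi/(2C_*A)\le1/(4A)$, start the queue at $0$ with $z=\lceil X(0)+Y(0)\rceil$, and let $n_0=Q_0$. Constants $c',C'$ may depend on $\eps,A,\delta$, but not on $\sigma$.

\emph{Step 1: checkpoints.} A finite interval $I$ of nonnegative integers is \emph{heavy} if $Z(I):=\sum_{i\in I}Z_i>\zeta|I|$, where $|I|$ is its cardinality. With $\theta$ from Lemma \ref{tail}, let
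\[
\ell_n=\Big\lceil1+\frac{8\sigma^2}{\theta\zeta}\log(1+n)\Big\rceil .
\]
Call $n$ a \emph{checkpoint} if it lies in no heavy interval with $|I|\le\ell_n$. This event belongs to $\FF(n+\ell_n)$, and for small $\sigma$
\begin{equation}\label{notcp}
\PP(n\text{ is not a checkpoint})\le\sum_{r\ge1}r2^re^{-\theta\zeta r/\sigma^2}\le e^{-c'/\sigma^2}.
\end{equation}
Let $G$ be the event that $Z[0,n_0)=0$, that $n_0$ is a checkpoint, and that
\begin{equation}\label{good}
Z[n,n+r)\le\tfrac\zeta4(r+\ell_n)\qquad\text{for all }n\ge0,\ r\ge1 .
\end{equation}
By Lemma \ref{tail}, \eqref{good} fails with probability at most $e^{-\theta\zeta/(4\sigma^2)}\sum_n(1+n)^{-2}$. Hence $\PP(G)\ge1-e^{-c'/\sigma^2}$. On $G$ the checkpoints have three properties.

First, a checkpoint lies in no heavy interval at all. Indeed, by \eqref{good} a heavy interval with left end $i$ has $|I|<\ell_i$, and $\ell_i$ is nondecreasing.

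Second, every checkpoint $n\ge n_0$ is calm. We have $Z_n=0$ because $\zeta<1$, and $Q_{n_0}=0$. If $Q_n>0$, let $i<n$ be the last time with $Q_i=0$. Then \eqref{queue} gives $AZ[i,n)\ge n-i$, so $\{i,\dots,n\}$ is heavy, which is impossible.

Third, every set $\{n,\dots,n+\ell_n-1\}$ contains a checkpoint. Otherwise take a minimal cover of it by heavy intervals. No integer lies in three of them. Their union $I$ is an interval with left end $i\le n$ and $|I|\ge\ell_n\ge\ell_i$. Thus $Z(I)>\frac\zeta2|I|\ge\frac\zeta4(|I|+\ell_i)$, contrary to \eqref{good}.

\emph{Step 2: the control.} Use $u^0$ on $[0,n_0]$. Starting with $n=n_0$, repeat the following rule. Let $n'$ be the first checkpoint in $(n,n+\ell_{n+1}]$. On $[n,n']$ use $u^\xi$, where $\xi$ is the smallest number in $[-1,1]$ for which
\begin{equation}\label{balance}
m_1(n')=m_2(n').
\end{equation}
Then continue from $n'$. If $n'$ or $\xi$ does not exist, use $u^0$ from time $n$ on. By Theorem \ref{wp}, the two sides of \eqref{balance} are continuous in $\xi$, so the choice is measurable. The decision at time $n$ uses the noise only up to time $k+\ell_k$, where $k=n+\ell_{n+1}$. Hence the resulting control $u^\circ$ has foresight $C'(1+\sigma^2\log(1+t))$.

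\emph{Step 3: on $G$ the rule never stops.} Put $y=f_1-f_2$. Under $u^0$ we have $|V_1f_1-V_2f_2|\le C|y|$ on $[0,n_0]$. Since $y(0)=0$, Lemma \ref{apriori}(c) and the Gronwall inequality give $\|y(n_0)\|_\infty\le\delta e^{Cn_0}\le\eps$ for small $\delta$. Together with \eqref{shape} and \eqref{balance}, this shows that $m_j(n)=\frac12+O(\eps)$ at every checkpoint $n$ reached by the rule.

The next checkpoint $n'$ exists by Step 1, and $Z[n,k)\le\zeta(k-n)$ for all $k\ge n$. If $u^1$ is used from time $n$ on, then \eqref{push} and Lemma \ref{account}, with $i=n$ and $\bar m=2/3$, give
\[
m_2(n')\le e^{-\chi/2}\big(\tfrac12+C\eps\big).
\]
Since $n'$ is calm, $m_1(n')+m_2(n')\ge1-C\eps$. As $\chi$ does not depend on $\eps$, we get $m_1(n')>m_2(n')$ for small $\eps$. Under $u^{-1}$ the opposite inequality holds. So \eqref{balance} has a solution.

Consequently $m_1,m_2\ge1/3$ at all checkpoints $n\ge n_0$. Between consecutive checkpoints we have $\sum_{n\le i<n'}(1+Z_i)\le2\ell_{n+1}$, so Lemma \ref{apriori}(a) gives $m_j\ge e^{-C\ell_{n+1}}$ on $[n,n']$. It also gives $m_j\ge c'$ on $[0,n_0]$. This proves (i).

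\emph{Step 4: the cost of a typical block.} Assume that $G$ occurs and that $n>n_0$ and $n+1$ are checkpoints. Then $m(y(n))=m(y(n+1))=0$. Put $D=\max_{[n,n+1]}\|y\|_2$. We have $V_1f_1-V_2f_2=b(1-\rho)y+2(R_0+R_1)$, where
\[
R_0=s_-(f_1^\alpha f_2-f_1f_2^\alpha),\qquad R_1=(s_+-s_-)(\xi^+f_1^\alpha f_2-\xi^-f_1f_2^\alpha)\sin^2\pi t .
\]
Here $|R_0|\le Cs_-|y|$ and $|R_1|\le C|\xi|$. Moreover $R_1$ has one sign, so $|\int_n^{n+1}m(R_1)dt|\ge c|\xi|$ by \eqref{shape}.

The Dirichlet operator $\mathcal L=\Delta+b(1-\psi)$ has principal eigenfunction $\psi$ and principal eigenvalue $0$. Let $\mu>0$ be its spectral gap. Lemma \ref{apriori}(c), \eqref{shape} and the Gronwall inequality give, uniformly on $\Omega\times[n,n+1]$,
\[
y(t)=e^{(t-n)\mathcal L}y(n)+2\int_n^te^{(t-r)\mathcal L}(R_0+R_1)\,dr+O(\eps).
\]
The semigroup $e^{t\mathcal L}$ preserves $m$. Applying $m$ at $t=n+1$, we find $|\xi|\le C(s_-D+\eps)$. Since $y(n)$ is orthogonal to $\psi$, it follows that
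\[
\|y(t)\|_2\le e^{-\mu(t-n)}\|y(n)\|_2+C(s_-D+\eps).
\]
For small $s_*$ we conclude that
\[
|\xi|+D\le C(\|y(n)\|_2+\eps),\qquad\|y(n+1)\|_2\le e^{-\mu/2}\|y(n)\|_2+C\eps .
\]
Choose an integer $k$ with $e^{-\mu k/2}\le\eps$. If $G$ occurs, $n-k>n_0$, and $n-k,\dots,n+1$ are all checkpoints, iteration gives $|\xi|+D\le C\eps$ in block $n$. Since $f_j-\psi/2=(\rho-\psi\pm y)/2$, this block then costs at most $C\eps^2$. For $n>n_0+k$, the event just described fails with probability at most $(k+3)e^{-c'/\sigma^2}$, by \eqref{notcp}.

\emph{Step 5: the remaining blocks.} On every path, block $n$ costs at most $C\max_{[n,n+1]}K^2$. Let $i\le n$ be the least index such that $Z_i,\dots,Z_{n-1}$ are all positive, and put $\Sigma=Z[i,n+1)$. Then $n+1-i\le\Sigma+1$, and $Y(i)\le C$ because $i=0$ or $Z_{i-1}=0$. Lemma \ref{apriori}(a) gives $Y\le C(1+\Sigma)$ on block $n$. If $\Sigma\ge2v+1$, then $\Sigma\ge\frac12(n+1-i)+v$. Lemma \ref{tail}, applied to the reversed sequence $Z_n,Z_{n-1},\dots,Z_0$, therefore gives $\PP(\Sigma\ge2v+1)\le e^{-v}$ for $v\ge0$ and small $\sigma$. So $\EE\max_{[n,n+1]}K^4\le C$. By the Cauchy--Schwarz inequality,
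\[
\limsup_{T\to\infty}T^{-1}\EE J_T(u^\circ)\le C\eps^2+C(k+3)^{1/2}e^{-c'/(2\sigma^2)} .
\]
Taking first $\eps$ and then $\sigma$ small proves (ii).
\end{proof}

\subsection{Optimal Cost and Failure of Adaptedness}
For a number $L\in[0,\infty]$, let $\mathcal J_T(L)$ be the infimum of $\EE J_T(u)$ over admissible controls with constant foresight $L$. Put
\[
\kappa=\tfrac14\min\{\lambda_1,\lambda_2\}\,\|\psi\|_2^2 ,
\]
which does not depend on $\sigma$.

\begin{theorem}\label{cost}\textup{\textbf{(Threshold for the Cost)}}
Let \textbf{A}--\textbf{C} hold, $f_1^0=f_2^0$, $0<s_-\le s_*$, $0<\eta<\kappa$ and $\sigma,w\le\min\{\sigma_0,\sigma_\eta\}$. Then
\[
\liminf_{T\to\infty}\frac1T\,\mathcal J_T\Big(\frac{\sigma^2\log T}{2C_0}\Big)\ge\kappa,\qquad
\limsup_{T\to\infty}\frac1T\,\mathcal J_T\big(2C_\eta\sigma^2\log T\big)\le\eta .
\]
Moreover, for all large $T$ there is no admissible $u^*$ with foresight $\sigma^2\log T/(2C_0)$ such that $J_T(u^*)\le J_T(u)$ almost surely for every adapted admissible $u$.
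\end{theorem}
\begin{proof}
Apply Theorem \ref{ext} with $\ell=\lceil\sigma^2\log T/(2C_0)\rceil$. Then $T_\ell\le e^{C_0/\sigma^2}\sqrt T$, and the probability in \eqref{dies} tends to $1$ uniformly in the control. The Cauchy--Schwarz inequality gives
\[
\|f_j(t)-\psi/2\|_2\ge|m_j(t)-\tfrac12|\,\|\psi\|_2 .
\]
So $J_T\ge\kappa T-o(T)$ on the event in \eqref{dies}, which proves the first inequality. The second follows from Theorem \ref{surv}(ii), using $u^\circ$ up to time $T$ and keeping it constant afterwards.

Suppose that $u^*$ exists. Compare it with a countable set of deterministic admissible controls that is uniformly dense on $\overline\Omega\times[0,T]$. By Theorem \ref{wp}, $J_T(u^*)$ is almost surely the infimum of the cost over all continuous controls within the bounds. Hence $\EE J_T(u^*)\le\EE J_T(u^\circ)$. For large $T$ this contradicts the first inequality and Theorem \ref{surv}(ii).
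\end{proof}

Our coefficients, targets and control bounds satisfy the hypotheses of \cite{EE}. Theorem \ref{cost} therefore shows that \cite[Theorem 4]{EE} does not hold as stated. It also shows that, for every $M$ and all small enough $\sigma$ and $w$, the best control with any fixed foresight has more than $M$ times the expected cost of the pathwise minimum on all sufficiently long horizons.

\section{Conclusions}
We have studied the value of knowing the future noise in the model \eqref{model}, under assumptions \textbf{A}--\textbf{C}, with weak noise and a narrow range of growth rates. The results are as follows.
\begin{itemize}
\item For any status bounds $0<s_-\le s_+$, an integer foresight $\ell\ge1$ postpones the decline of one language until time $\exp(C_0\ell/\sigma^2)$ at most, with high probability. A foresight below a small multiple of $\sigma^2\log t$ loses a language almost surely.
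\item For equal initial densities and small $s_-$, a foresight of order $1+\sigma^2\log(1+t)$ saves both languages forever with high probability, using statuses that depend only on time.
\item In the same case the optimal cost per unit time has a threshold at a foresight of order $\sigma^2\log T$. Below it, on long horizons, no control attains the pathwise minimum or approximates it within a factor independent of $\sigma$.
\end{itemize}
The two bounds agree only up to a constant factor. We have not determined the critical constant, or whether the upper bound holds for every $s_-<s_+$.

\section*{Appendix}
This appendix contains the estimates used above. We assume \textbf{A}--\textbf{C} and $\sigma\le1$, and $S(t)$ denotes the Dirichlet heat semigroup. We use two known facts.

\smallskip\noindent
(F1) $\|S(t)\nabla\!\cdot F\|_\infty\le Ct^{-1/2}\|F\|_\infty$ for $0<t\le1$. This follows from the Gaussian bound on the gradient of the Green function \cite[Chapter IV, \S16]{LSU}.

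\smallskip\noindent
(F2) If $F(x,t)$ is bounded, the Dirichlet Green function of $\partial_t-\Delta-F\cdot\nabla$ between times $r$ and $r+1$ lies between two positive multiples of $\operatorname{dist}(x,\partial\Omega)\operatorname{dist}(x',\partial\Omega)$. The multiples depend only on $\Omega$ and a bound for $|F|$ \cite{Ri,CKP}.

\begin{lem}\label{lin}
Let $0<t-r\le1$ and $\varpi:=\sigma\max_{[r,t]}|B_j-B_j(r)|\le1$. Let $f\ge0$, with $f(r)\not\equiv0$, be a pathwise solution of $df=(\Delta f+Vf)d\tau+\sigma hf\,dB_j$ on $[r,t]$, with zero boundary values and bounded $V$. Put $W=\sigma h(B_j-B_j(r))$ and $g=e^{-W}f$. Let $U_j(t,r)$ be the solution operator for $V=0$.
\begin{enumerate}
\item[(a)] $U_j(t,r)$ preserves positivity, and $\|U_j(t,r)-S(t-r)\|_{\infty\to\infty}\le C(\varpi+\sigma^2(t-r))$.
\item[(b)] $\displaystyle\Big|\log\frac{m(f(t))}{m(f(r))}-\int_r^t\frac{m\big((V-b(1-\psi))g\big)}{m(g)}\,d\tau\Big|\le C(\varpi+\sigma^2)$.
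\item[(c)] If $t-r=1$ and $|V|\le V_0$, then $ce^{-V_0}m(f(r))\psi\le f(t)\le Ce^{V_0}m(f(r))\psi$.
\item[(d)] If $t-r=1$ and $V\le V_0-\nu h$, then $\|f(t)\|_2\le Ce^{V_0-\Lambda(\nu)}\|f(r)\|_2$. Here $\Lambda(\nu)$ is the first Dirichlet eigenvalue of $-\Delta+\nu h$, and $\Lambda(\nu)\to\infty$ as $\nu\to\infty$.
\end{enumerate}
\end{lem}
\begin{proof}
The equation for $g$ is
\begin{equation}\label{div}
\partial_\tau g=\Delta g+\nabla\!\cdot(2g\nabla W)+\big(|\nabla W|^2-\Delta W-\tfrac12\sigma^2h^2+V\big)g ,
\end{equation}
and $\|W(\tau)\|_{C^2}\le C\varpi$. For $V=0$ the maximum principle gives positivity and $\|g(\tau)\|_\infty\le C\|g(r)\|_\infty$. The Duhamel formula, (F1) and $|e^W-1|\le C\varpi$ then give (a).

Multiply \eqref{div} by $\psi$ and integrate. We have $\Delta\psi=-b(1-\psi)\psi$, and $|\nabla W|\le C\varpi\psi$ by \textbf{C}. Hence
\[
\big|\partial_\tau m(g)-m\big((V-b(1-\psi))g\big)\big|\le C(\varpi+\sigma^2)\,m(g),
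\]
which gives (b). Part (c) follows from (F2) with $F=2\nabla W$, after the terms of order zero are removed by comparison.

Multiplying \eqref{div} by $g$ gives, under the hypothesis of (d),
\[
\tfrac12\partial_\tau\|g\|_2^2=\int_\Omega\Big(-|\nabla g|^2+\big(|\nabla W|^2-\tfrac12\sigma^2h^2+V\big)g^2\Big)dx\le(C+V_0-\Lambda(\nu))\|g\|_2^2 .
\]
Finally, if $\Lambda$ were bounded, a sequence of normalized eigenfunctions with $\nu\to\infty$ would be bounded in $H_0^1$. A subsequence would converge in $L^2$ to some $\phi$ with $\|\phi\|_2=1$ and $\int h\phi^2=0$, contrary to \textbf{C}.
\end{proof}

\begin{lem}\label{apriori}
Let $\delta$ be small, depending only on the data, let $\sigma^2,w\le\delta$, and let all $Z_n$ be finite. Then the solution of \eqref{model} is global, and the following hold for integers $a,n\ge0$ and real $t\ge a$.
\begin{enumerate}
\item[(a)] $\displaystyle Y(t)+\int_a^tK^\alpha dr+\Big|\log\frac{m_j(t)}{m_j(a)}\Big|\le C\Big(Y(a)+\sum_{a\le i<t}(1+Z_i)\Big)$.
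\item[(b)] If $Z_n=0$, then $K(n+1)\le C$.
\item[(c)] If $K(a)\le C$ and $Z_i=0$ for $a\le i<t$, then, with a larger constant, $K\le C$ on $[a,t]$ and
\[
\Big\|f_j(t)-S(t-a)f_j(a)-\int_a^tS(t-r)(V_jf_j)(r)\,dr\Big\|_\infty\le C\delta(1+t-a).
\]
\end{enumerate}
Suppose that on some blocks the rate of one language is lowered by $\nu h$, with $\nu\ge0$. Then the bounds on $Y$ and $K$, and the bound on $m_j$ for the other language, remain true with the same constants.
\end{lem}
\begin{proof}
Consider a step $[q,t]$ of length $\tau\le c_1M^{-\alpha}$ inside a tame interval, where $M=K(q)$. We have $|V_j|\le CK^\alpha$, and
\[
f_j(r)\le\exp\Big(\int_q^r\|V_j\|_\infty\Big)\,U_j(r,q)f_j(q).
\]
If $c_1$ is a small constant, a continuity argument shows that the solution exists and satisfies $K\le CM$ on the step.

Put $p=bM/4$, and decrease $c_1$ so that $p\tau\le1$. The Duhamel formula gives
\[
f_j(t)\le e^{-p\tau}U_j(t,q)f_j(q)+\int_q^te^{-p(t-r)}U_j(t,r)\big[(V_j+p)f_j\big](r)\,dr ,
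\]
where a term $-\nu hf_j$, if present, has been dropped. By Lemma \ref{lin}(a), replacing $U_j$ by $S$ changes the right side by at most $C\delta\tau^\gamma(M+\tau M^{1+\alpha})\le C\delta\tau^\gamma M$. After this replacement we add the two inequalities, and the status terms cancel. Since $b/2\le\beta_j\le2b\le p$,
\[
V_1f_1+V_2f_2+p\rho\le2p\rho-\tfrac b2\rho^2\le\frac{2p^2}b=\frac{pM}2 .
\]
Therefore
\begin{equation}\label{step}
\|\rho(t)\|_\infty\le M\Big(1-\frac{1-e^{-p\tau}}2+C\delta\tau^\gamma\Big)\le M\Big(1-\frac{bM\tau}{16}+C\delta\tau^\gamma\Big).
\end{equation}
Call the step full if $\tau=c_1M^{-\alpha}$. By the choice of $\gamma$, both $M\tau$ and $\tau^\gamma$ are then constant multiples of $M^{1-\alpha}$. So for small $\delta$ the right side of \eqref{step} is at most $M(1-cM^{1-\alpha})$. By concavity of the power $\alpha-1$, there is a constant $c_2>0$ such that in a full step
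\begin{equation}\label{full}
Y(t)\le\max\{8^{\alpha-1},\,Y(q)-c_2\}.
\end{equation}
In any step, \eqref{step} gives $Y(t)\le Y(q)+1$, and we have $\int_q^tK^\alpha\le C$. In a full step, either $Y$ falls by $c_2$, or $M\le C$ and $\int_q^tK^\alpha\le C\tau$. Thus $Y(t)+c\int_q^tK^\alpha\le Y(q)+C\tau$ in every full step.

By \eqref{full}, successive full steps do not get shorter. So any tame interval $[r,t]$ consists of finitely many full steps and at most one shorter step. Hence the solution is global, and
\[
Y(t)+c\int_r^tK^\alpha\le Y(r)+C .
\]
By Lemma \ref{lin}(b), $\log m_j$ changes by at most $C+C\int_r^tK^\alpha$ on this interval. Summing over tame intervals proves (a).

Let $Z_n=0$ and $y_0>8^{\alpha-1}$. By \eqref{full}, the steps of block $n$ that start with $Y\ge y_0$ have total length at most $c_1\sum_{i\ge0}(y_0+c_2i)^{-\alpha/(\alpha-1)}$. This is less than $1$ for a large constant $y_0$. So some step starts with $Y<y_0$, and then $Y(n+1)\le y_0+1$. This proves (b).

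The bound on $K$ in (c) follows from (a) and (b). The last estimate follows by replacing $U_j$ by $S$ in the Duhamel formula on each block, using Lemma \ref{lin}(a), and adding the errors.
\end{proof}

\begin{lem}\label{account}
In the setting of Theorem \ref{calm}, there is $C_*\ge2$, depending only on the data, with the following property. Let $\chi,\bar m\in(0,1]$, and let $i=a$ or let $i$ be calm. Assume that $m_j(n+1)\le e^{-\chi}m_j(n)$ for every calm $n\ge i$ with $m_j(n)\le\bar m$. For integers $k\ge i$ put
\[
\Gamma(k)=\log m_j(i)-\chi(k-i)+C_*\big(Q_i+AZ[i,k)\big).
\]
If $\Gamma(k)\le\log\bar m$ for all $k\ge i$, then $\log m_j(k)\le\Gamma(k)$ for all $k\ge i$, and $\log m_j(t)\le\Gamma(k)+C_*$ for $k>i$ and $k-1\le t\le k$.
\end{lem}
\begin{proof}
We use induction on $k$. Let $N$ be the number of blocks in $[i,k)$ that are not calm. By \eqref{queue}, $N\le Q_i+(A+1)Z[i,k)$. By the induction hypothesis, each of the other $k-i-N$ blocks lowers $\log m_j$ by at least $\chi$.

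A maximal run of blocks that are not calm starts either after a calm block, where $Y\le C$, or at $i=a$, where $Y\le Q_i$. By Lemma \ref{apriori}(a), these runs together raise $\log m_j$ by at most $C(Q_i+N+Z[i,k))$. This remains true if the last run is stopped at a time $t\in[k-1,k]$. We obtain the first assertion, and also the second when block $k-1$ is not calm. If it is calm, use $m_j(t)\le Cm_j(k-1)$ and $\Gamma(k-1)\le\Gamma(k)+1$.
\end{proof}

\begin{lem}\label{tail}
The variables $Z_n$ are independent and identically distributed. For every $\delta>0$ there is $\theta>0$ such that $\EE e^{\theta Z_0/\sigma^2}\le2$ for all small $\sigma$. Given $\zeta>0$, for all small $\sigma$ and all $n,v\ge0$,
\[
\PP\big(\exists r\ge1:\ Z[n,n+r)\ge\zeta r+v\big)\le e^{-\theta v/\sigma^2}.
\]
\end{lem}
\begin{proof}
The variable $Z_n$ is a lower semicontinuous function of the increments of $B$ on block $n$, which gives the first assertion. Put $\delta_1=\delta(1-2^{-\gamma})/2$. Call a dyadic interval $[r,t]\subset[0,1]$ rough if $\sigma|B(t)-B(r)|>\delta_1(t-r)^\gamma$. The number $N_k$ of rough intervals of length $2^{-k}$ is binomial with parameters $2^k$ and
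\[
q_k=\exp\big(-\delta_1^22^{k(1-2\gamma)}/(2\sigma^2)\big).
\]
Up to its endpoints, every subinterval of $[0,1]$ is a union of nonoverlapping dyadic intervals with at most two of each length. Hence a dyadic interval that contains no rough interval is tame. Bisecting all dyadic intervals that contain a rough one, we obtain $Z_0\le\sum_{k\ge0}(k+1)N_k$.

Since $\gamma<1/2$, there is $\theta>0$ such that $\theta((k+2)^3+k+1)\le\delta_1^22^{k(1-2\gamma)}/2$ for all $k$. By convexity, with the weights $w_k=1/((k+1)(k+2))$,
\[
\EE e^{\theta Z_0/\sigma^2}\le\sum_kw_k\,\EE e^{\theta(k+2)^3N_k/\sigma^2}\le\sum_kw_k\exp\big(2^kq_ke^{\theta(k+2)^3/\sigma^2}\big)\le\sum_kw_k\exp\big(2^ke^{-\theta(k+1)/\sigma^2}\big).
\]
This is at most $2$ for small $\sigma$. If also $2e^{-\theta\zeta/\sigma^2}\le1$, then $\exp\big(\theta(Z[n,n+r)-\zeta r)/\sigma^2\big)$ is a supermartingale in $r$. The maximal inequality gives the last assertion.
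\end{proof}

\end{document}
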